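# The least stable variance and a sharp cross-ratio inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The stable correlation with exponent $a\in(0,2]$ is normalized by stable variances, which depend on the units of measurement. We ask how small the stable variance of a $d$-dimensional random vector can be when the best unit is used. Over all laws whose atoms have mass below $1/2$, the answer is of order $a/\sqrt d$. As $a/d\to0$, it is asymptotic to $\frac{a}{2\mathrm e}\{\psi'(d/2)-\psi'(d)\}^{1/2}$, where $\psi$ is the digamma function. For fixed $d$ and $a\to0$, the least favorable law is the $t$ distribution with $d$ degrees of freedom. The main step is a sharp lower bound, with a remainder, for the mean squared logarithm of the cross-ratio of four independent observations. It holds for every atomless law in every dimension. The same method shows that, among conformal metrics of fixed volume on $S^d$, the round metric minimizes the zeta function of the critical GJMS operator at every $s\geqslant2$.

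**Keywords** cross-ratio, least favorable distribution, spectral zeta function, stable correlation, stable variance

**MSC(2020)** 62H20, 60E15, 58J50

## 1 Introduction

A correlation can be estimated reliably only if its denominator is not too small. Guo et al. [8] introduced the stable correlation, which replaces the distance in the distance correlation [15] by the bounded kernel $\exp(-\|x-y\|^a)$, and used it for feature screening. The constant in their exponential inequality depends on a lower bound for the stable variances, and screening needs one such bound for all predictors. Boundedness of the kernel does not supply it: the stable variance of an atomless vector tends to zero when the unit of measurement becomes very large or very small. Edelmann et al. [7] found the laws that maximize the distance variance under a moment constraint. Böttcher [3] noted that the Pearson correlation is recovered as the exponent of the distance tends to 2. Neither result concerns lower bounds, or the small exponents that performed best in the simulations of [8].

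In this paper, we ask whether some unit always makes the stable variance large, and which distribution resists most. We give explicit bounds for every exponent and dimension, which agree as the dimension grows. In a fixed dimension, we find the exact constant and the extremal law as $a\to0$. The problem then becomes Möbius invariant, and its solution is the inequality
$$
\mathrm E\log^2\frac{\|V_1-V_2\|\,\|V_3-V_4\|}{\|V_1-V_3\|\,\|V_2-V_4\|}\geqslant\psi'(d/2)-\psi'(d)\tag{1.1}
$$
for independent copies of any atomless random vector in $\mathbb R^d$.

The left side of (1.1) is a sum of squared eigenvalues, and the closest earlier work is in spectral geometry. Hersch [9] proved that the round metric minimizes the sum of the first three reciprocal Laplace eigenvalues on $S^2$ at fixed area; Wang and Zeng [16] give quantitative refinements. The Steklov inequalities of Hersch et al. [10] imply (1.1) for $d=1$ and smooth densities on the circle. Morpurgo [12] identified the logarithmic Hardy-Littlewood-Sobolev inequality [1, 5] with the minimality of the round sphere for a regularized sum of reciprocal eigenvalues. He also obtained local results on $S^2$ [13], and global results for operators of subcritical order [14].

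Compared with these results, ours are global, concern the critical order, and hold in every dimension. We know of no earlier bound of the form (1.1) for $d\geqslant3$. We borrow Hersch's device of moving the center of mass to the origin, which was used for higher-order operators in [6]. The new observation is that, after this centering, the harmonics of degree one already account for most of the constant in (1.1). Any competitor is therefore so close to the uniform law that an exact expansion around that law settles the global problem.

Section 2 formulates the extremal problem and states its solution. Section 3 gives the cross-ratio inequality and its spectral extension. Section 4 evaluates the constants, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 The least stable variance

Let $V_1,\ldots,V_4$ be independent copies of a random vector $V$ in $\mathbb R^d$. For a symmetric square integrable kernel $k$, write
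$$\tilde k(x,y)=k(x,y)-\mathrm Ek(x,V_1)-\mathrm Ek(V_1,y)+\mathrm Ek(V_1,V_2).$$
The map $k\mapsto\tilde k$ is an orthogonal projection. With $k_{ij}=k(V_i,V_j)$, orthogonality gives the familiar four-point formula (see [2])
$$
\|\tilde k\|_2^2=\mathrm E\tilde k(V_1,V_2)^2=\tfrac14\mathrm E(k_{12}+k_{34}-k_{13}-k_{24})^2.\tag{2.1}
$$
The **stable variance** of [8] is $Svar_a(V)=\|\tilde k\|_2$ for $k(x,y)=\exp(-\|x-y\|^a)$. The squared stable correlation $SC_a^2(V,W)$ is the correlation between the centered kernels of $V$ and $W$.

A nearly constant vector has small stable variance in every unit, so large atoms must be excluded. Let $\mathcal P_d$ consist of the random vectors in $\mathbb R^d$ with $\Pr(V=x)<1/2$ for all $x$. Define
$$
\mathcal S_a(V)=\sup_{\lambda>0}Svar_a(\lambda V),\qquad m_d(a)=\inf_{V\in\mathcal P_d}\mathcal S_a(V).
$$
We call $m_d(a)$ the **least stable variance**. Put
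$$\gamma_d=\psi'(d/2)-\psi'(d)\quad(d\geqslant1),\qquad\gamma_0=\pi^2/2.$$
Thus $\gamma_1=\pi^2/3$, $\gamma_2=1$ and $\gamma_d=d^{-1}+O(d^{-2})$.

A good unit is found from a pair of estimating equations. For $0\leqslant a\leqslant2$, let
$$w_a(y)=t^{a/2-1}\exp(1-t^{a/2}),\qquad t=(1+\|y\|^2)/2.$$
We seek $x_0\in\mathbb R^d$ and $r>0$ such that $Y=(V-x_0)/r$ satisfies
$$
\mathrm E[w_a(Y)]=1,\qquad\mathrm E[w_a(Y)Y]=0.\tag{2.2}
$$
Lemma A.1 shows that a solution exists for every $V\in\mathcal P_d$.

**Theorem 2.1.** *For all $a\in(0,2]$ and $d\geqslant1$,*
$$
\frac{a}{2\mathrm e}\,\frac1{\sqrt{d+9}}\leqslant m_d(a)\leqslant\frac a{2\mathrm e}\sqrt{\gamma_{d-1}}.
$$
*The lower bound holds for $Svar_a(V/(\sqrt2r))$ whenever $(x_0,r)$ solves (2.2).*

Thus, after each variable is rescaled by its own population value of $r$, the denominators used in screening have a common lower bound that needs no moment condition. The two bounds differ by a factor $1+O(1/d)$, uniformly in $a$.

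In a fixed dimension neither bound has the right constant as $a\to0$. Let $T_d$ have density proportional to $(1+\|y\|^2)^{-d}$. Up to scale, this is the multivariate $t$ distribution with $d$ degrees of freedom, and $T_1$ is Cauchy.

**Theorem 2.2.** *Fix $d\geqslant1$. Then*
$$
\lim_{a\to0}\frac{m_d(a)}a=\lim_{a\to0}\frac{\mathcal S_a(T_d)}a=\frac{\sqrt{\gamma_d}}{2\mathrm e}.
$$
*If $a_n\to0$, $V^{(n)}\in\mathcal P_d$ and $\mathcal S_{a_n}(V^{(n)})/m_d(a_n)\to1$, then there are $x_n$ and $r_n>0$ such that $(V^{(n)}-x_n)/r_n$ converges in distribution to $T_d$.*

Every sequence with $a/d\to0$ has a subsequence on which either $d\to\infty$, or $d$ is constant and $a\to0$. The two theorems therefore combine as follows.

**Corollary 2.3.** *As $a/d\to0$ with $a\in(0,2]$, we have $m_d(a)=(1+o(1))\,a\sqrt{\gamma_d}/(2\mathrm e)$.*

## 3 A sharp cross-ratio inequality

For atomless $V$, define
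$$
\chi(V)=\frac{\|V_1-V_2\|\,\|V_3-V_4\|}{\|V_1-V_3\|\,\|V_2-V_4\|},\qquad\mathcal L(V)=\mathrm E\log^2\chi(V)\in[0,\infty].
$$
The cross-ratio $\chi$ is unchanged by Möbius transformations. It describes the stable correlation at small exponents.

**Proposition 3.1.** *If $\mathrm E\log^4\|V_1-V_2\|<\infty$, then $\mathcal S_a(V)=a\sqrt{\mathcal L(V)}/(2\mathrm e)+O(a^2)$ as $a\to0$. If $W$ satisfies the same condition, then*
$$SC_a^2(V,W)\to\mathrm{corr}(\log\chi(V),\log\chi(W)),$$
*where the cross-ratios are formed from four independent copies of $(V,W)$.*

Let $\sigma$ be the uniform probability measure on $S^d\subset\mathbb R^{d+1}$. The inverse stereographic projection
$$\varphi(y)=\Big(\frac{1-\|y\|^2}{1+\|y\|^2},\frac{2y}{1+\|y\|^2}\Big)$$
preserves cross-ratios and sends the law of $T_d$ to $\sigma$. For $a=0$, the equations (2.2) say that $\mathrm E\varphi(Y)=0$. For a probability measure $\mu$ on $S^d$, we write $\mathcal L(\mu)$ for the functional above, and
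$$
\mathcal E(\mu)=\iint\log\|x-y\|^{-2}\,d\mu\,d\mu-\iint\log\|x-y\|^{-2}\,d\sigma\,d\sigma.
$$
This logarithmic energy is nonnegative and vanishes only at $\mu=\sigma$.

**Theorem 3.2.** *Let $V$ be atomless in $\mathbb R^d$, $d\geqslant1$. Let $Y$ satisfy (2.2) with $a=0$, and let $\mu$ be the law of $\varphi(Y)$. Then*
$$
\mathcal L(V)\geqslant\gamma_d+2\mathcal E(\mu).\tag{3.1}
$$
*In particular, (1.1) holds, with equality if and only if $V$ has the law of $x_0+rT_d$ for some $x_0$ and $r>0$. The factor 2 cannot be replaced by a larger constant independent of $d$.*

The theorem also gives information at every positive exponent.

**Corollary 3.3.** *For every atomless $V$ in $\mathbb R^d$ and every $a\in(0,2]$,*
$$\int_0^\infty Svar_a(\lambda V)\,\frac{d\lambda}\lambda\geqslant\frac{\sqrt{\gamma_d}}2.$$
*For each $d$, no larger constant is valid for all $a$.*

We next refine (1.1) to partial sums of eigenvalues. Let $\mu$ be atomless on $S^d$ with $\mathcal L(\mu)<\infty$. The doubly centered version of $\log\|x-y\|^{-2}$ defines a positive operator on $L^2(\mu)$. Its eigenvalues $\tau_1(\mu)\geqslant\tau_2(\mu)\geqslant\cdots$ satisfy $\sum_j\tau_j(\mu)^2=\mathcal L(\mu)$.

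**Theorem 3.4.** *Let $\mu$ be as above, with $d\geqslant1$. Unless $\mu$ is a Möbius image of $\sigma$,*
$$
\sum_{j=1}^N\tau_j(\mu)^2>\sum_{j=1}^N\tau_j(\sigma)^2\quad\text{for all }N\geqslant1,\qquad\sum_{j\geqslant1}\tau_j(\mu)^s>\sum_{j\geqslant1}\tau_j(\sigma)^s\quad\text{for all }s\geqslant2.
$$

The critical Graham-Jenne-Mason-Sparling (GJMS) operator $P$ of the round metric $g_0$ acts on spherical harmonics of degree $l$ as multiplication by $l(l+1)\cdots(l+d-1)$ (see [4]). For $g=\mathrm e^{2\phi}g_0$, it becomes $P_g=\mathrm e^{-d\phi}P$. It is the Laplacian for $d=2$ and the Paneitz operator for $d=4$. Denote its positive eigenvalues by $\Lambda_1(g)\leqslant\Lambda_2(g)\leqslant\cdots$.

**Corollary 3.5.** *Let $d\geqslant1$. Among smooth metrics conformal to $g_0$ and of the same volume, each of*
$$\sum_{j=1}^N\Lambda_j(g)^{-2}\quad(N\geqslant1),\qquad\sum_{j\geqslant1}\Lambda_j(g)^{-s}\quad(s\geqslant2)$$
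*is minimized exactly by the Möbius pullbacks of $g_0$.*

## 4 Numerical values

For a standard normal vector $Z$ in $\mathbb R^d$, Kibble's expansion [11] of the bivariate gamma law gives
$$\mathcal L(Z)=\psi'(d/2)-2\sum_{k\geqslant1}\frac{4^{-k}k!}{k^2(d/2)_k},$$
where $(x)_k$ is the rising factorial. Table 1 evaluates this formula and the constants of Section 2. The normal law comes close to the minimum but does not attain it. For $a=0.5$, the exponent used in [8], every real variable in $\mathcal P_1$ can be rescaled to have stable variance at least $0.029$.

**Table 1** Constants in units of $a/(2\mathrm e)$

| $d$ | Lower bound, all $a$ | $T_d$, $a\to0$ | Normal, $a\to0$ | Upper bound, all $a$ |
|---|---|---|---|---|
| 1 | 0.316 | 1.814 | 1.959 | 2.221 |
| 2 | 0.302 | 1.000 | 1.053 | 1.814 |
| 3 | 0.289 | 0.735 | 0.764 | 1.000 |
| 10 | 0.229 | 0.341 | 0.345 | 0.362 |
| 100 | 0.0958 | 0.1008 | 0.1009 | 0.1013 |

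## 5 Conclusion

When no atom has mass $1/2$ or more, a suitable unit makes the stable variance at least of order $a/\sqrt d$, and this order cannot be improved. At small exponents the worst case is governed by a Möbius invariant inequality whose extremals are $t$ distributions. We have not determined $m_d(a)$ exactly for fixed $a$ and $d$, nor studied the effect of estimating the unit in (2.2). Our spectral argument does not cover $1<s<2$.

## Appendix A

Throughout, $\xi=\log\|V_1-V_2\|^2$ and $F(v)=\exp(-\mathrm e^v)$. The stable kernel of $\lambda V$ is then
$$
F(a\log\lambda+a\xi/2).\tag{A.1}
$$
We have $|F'|\leqslant|F'(0)|=1/\mathrm e$, $|F'(v)|\leqslant\mathrm e^{-|v|}$ and $|F''|\leqslant1$.

**Lemma A.1.** *For $0\leqslant a\leqslant2$ and $V\in\mathcal P_d$, the equations (2.2) have a solution.*

*Proof.* Write $w=w_a$. We have $w=t^{-1}z\mathrm e^{1-z}$, where $z=t^{a/2}$ lies between 1 and $t$. The function $z\mathrm e^{1-z}$ is unimodal with maximum 1 at $z=1$, so
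$$
\mathrm e^{1-t}\leqslant w\leqslant1/t.\tag{A.2}
$$
Moreover, $w$ decreases strictly in $\|y\|$ and equals 1 when $\|y\|=1$. Hence $1<w(0)\leqslant2$, and $w(y)$ and $w(y)y$ are continuous and vanish at infinity.

For fixed $x$, the function $r\mapsto\mathrm Ew((V-x)/r)$ increases strictly from $w(0)\Pr(V=x)<1$ to $w(0)>1$. It equals 1 at a unique $r(x)$, which is continuous in $x$ by joint continuity and strict monotonicity. Put $Y_x=(V-x)/r(x)$ and $h(x)=\mathrm E[w(Y_x)Y_x]$. As $\|x\|\to\infty$, bounded convergence gives first $r(x)/\|x\|\to1$ and then $h(x)+x/\|x\|\to0$. Thus $h$ points inward on a large sphere, and it has a zero by Brouwer's theorem. $\square$

*Proof of Theorem 2.1.* Let $Y$ satisfy (2.2), and write $w=w_a$. By complete monotonicity, $f(t)=\exp(-t^{a/2})=\int\mathrm e^{-st}d\nu(s)$ for a probability measure $\nu$. In terms of $Y$, the stable kernel of $V/(\sqrt2r)$ is $k(y,y')=f(\|y-y'\|^2/2)$. Write $\succeq$ when the difference of two kernels is positive semidefinite. Expanding $\mathrm e^{sy\cdot y'}$ gives
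$$
k(y,y')\succeq\int\mathrm e^{-s\|y\|^2/2}\mathrm e^{-s\|y'\|^2/2}(1+s\,y\cdot y')\,d\nu(s).
$$
For functions $p_s$ and numbers $c_s$, the Cauchy-Schwarz inequality yields
$$\int p_s(y)p_s(y')\,d\nu\succeq\frac{\int c_sp_s(y)\,d\nu\int c_sp_s(y')\,d\nu}{\int c_s^2\,d\nu}.$$
Apply this first with $p_s=\mathrm e^{-s\|y\|^2/2}$ and $c_s=s\mathrm e^{-s/2}$. Then apply it to each coordinate, with $p_s=\sqrt s\,y_i\mathrm e^{-s\|y\|^2/2}$ and $c_s=\sqrt s\,\mathrm e^{-s/2}$. Since $-f'(t)=\frac a{2\mathrm e}w(y)$ and $f''(1)=-f'(1)=\frac a{2\mathrm e}$, we obtain
$$
k(y,y')\succeq\frac a{2\mathrm e}\,w(y)w(y')(1+y\cdot y').
$$
Double centering preserves this order, and the Hilbert-Schmidt norm is monotone on positive operators. Therefore
$$
\Big(\frac{2\mathrm e}a\Big)^2\|\tilde k\|_2^2\geqslant\|\mathrm{Cov}\{w(Y)(1,Y)\}\|_F^2\geqslant v_0^2+\frac{v_1^2}d\geqslant\frac{(3v_0+v_1)^2}{d+9},
$$
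where, by (2.2), $v_0=\mathrm E(w(Y)-1)^2$ and $v_1=\mathrm E[w(Y)^2\|Y\|^2]$.

It remains to show that $3(w-1)^2+w^2\|y\|^2\geqslant1$ pointwise. For $w\geqslant\sqrt{\mathrm e}$, the first term suffices. For $w\leqslant\sqrt{\mathrm e}$, (A.2) gives $\|y\|^2=2t-1\geqslant1-2\log w$. The function $\eta(w)=w^2(1-2\log w)$ satisfies $\eta(1)=1$, $\eta'(1)=0$ and $\eta''=-4-4\log w\geqslant-6$ on this range. Hence $\eta(w)\geqslant1-3(w-1)^2$, which proves the lower bound.

For the upper bound, $Svar_a^2(\lambda V)$ is at most the variance of (A.1), and so at most $(a/2\mathrm e)^2\mathrm{Var}(\xi)$. For $d\geqslant2$, take $V$ uniform on $S^{d-1}$. Then $\mathrm e^\xi/4$ has the Beta$((d-1)/2,(d-1)/2)$ law, and $\mathrm{Var}(\xi)=\gamma_{d-1}$. For $d=1$, a normal $V$ gives $\mathrm{Var}(\xi)=\pi^2/2$. $\square$

We now introduce the harmonic analysis needed for Section 3. From here on $t=x\cdot y$ for $x,y\in S^d$, and a function of $t$ is also viewed as a kernel. Let $Y_{lm}$, $1\leqslant m\leqslant N_l$, be real spherical harmonics of degree $l$, orthonormal in $L^2(\sigma)$. Write $\widehat K_l$ for the eigenvalue of a kernel $K(t)$ on degree $l$. We use two standard formulas. The Gegenbauer recurrence gives
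$$
\widehat{(tK)}_l=\frac{(l+d-1)\widehat K_{l+1}+l\widehat K_{l-1}}{2l+d-1},\qquad l\geqslant1.\tag{A.3}
$$
For $H(t)=-\log\{(1-t)/2\}=-\log(\|x-y\|^2/4)$ and $0<s<d/2$, the Funk-Hecke formula gives (see [1])
$$
\widehat{(\mathrm e^{sH})}_l=\frac{\Gamma(d)\Gamma(d/2-s)\Gamma(l+s)}{\Gamma(d/2)\Gamma(s)\Gamma(l+d-s)}.
$$
Put $G=H-\widehat H_0$, where $\widehat H_0=\psi(d)-\psi(d/2)$. Expanding the last formula to second order in $s$ shows that $\widehat{(G^2)}_0=\gamma_d$ and, for $l\geqslant1$,
$$
g_l:=\widehat G_l=\frac{\Gamma(d)\Gamma(l)}{\Gamma(l+d)},\qquad q_l:=\frac{\widehat{(G^2)}_l}{g_l}=2\{\psi(l)-\psi(1)+\psi(l+d)-\psi(d)\}.
$$
The sequence $g_l$ decreases, $q_l$ increases, and $q_2=2+2/d+2/(d+1)$.

Let $G_l=g_l\sum_mY_{lm}(x)Y_{lm}(y)$, so that $G_1=(d+1)t/d$. Degree one contributes $(d+1)/d^2$ to $\gamma_d=\sum_lN_lg_l^2$. The classical bounds $0<\psi'(x)-x^{-1}-(2x^2)^{-1}<(6x^3)^{-1}$ show that the rest is small:
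$$
R:=\gamma_d-\frac{d+1}{d^2}<\frac1{d^2}\Big(\frac12+\frac4{3d}\Big)<\frac2{d^2}.\tag{A.4}
$$

Enumerate the functions $\sqrt{g_l}\,Y_{lm}$, $l\geqslant1$, as $e_1,e_2,\ldots$. For a probability measure $\mu$ on $S^d$, define a vector and two infinite matrices by
$$
u_i=\int e_i\,d\mu,\qquad M_{ij}=\int e_ie_j\,d\mu,\qquad C=M-uu^{\mathrm T}.
$$
Let $\Pi_l$ project onto the coordinates of degree $l$, and put $\mathcal E_l=\|\Pi_lu\|^2$. All matrix norms below are Hilbert-Schmidt norms.

**Lemma A.2.** *Let $\mu$ be atomless with mean zero and $\mathcal L(\mu)<\infty$. Then $C$ has the nonzero eigenvalues $\tau_j(\mu)$, and*
$$
\|C\|^2=\mathcal L(\mu),\qquad\|u\|^2=\mathcal E(\mu)=\sum_{l\geqslant2}\mathcal E_l,\qquad\|M\|^2=\gamma_d+\sum_{l\geqslant2}q_l\mathcal E_l.\tag{A.5}
$$
*For every $j\geqslant1$,*
$$
\|\Pi_jM\|^2=N_jg_j^2+\sum_{l\geqslant2}\frac{\widehat{(G_jG)}_l}{g_l}\,\mathcal E_l,\tag{A.6}
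$$
*and all the coefficients are nonnegative. Moreover,*
$$
\|\Pi_1C\|^2=\frac{d+1}{d^2}+\sum_{l\geqslant2}\kappa_l\mathcal E_l,\qquad\|\Pi_1C\Pi_1\|^2=\frac{d+1}{d^2}+\frac{2(d+1)^2}{d(d+3)}\mathcal E_2,\tag{A.7}
$$
*where $\kappa_l=\frac{d+1}d\big\{1+\frac d{(l+d)(l-1)}\big\}$.*

*Proof.* We first check that $H\in L^2(\mu\otimes\mu)$. By assumption, $H_{12}+H_{34}-H_{13}-H_{24}$ is square integrable. By Fubini's theorem, $H(\cdot,x_2)-H(\cdot,x_3)\in L^2(\mu)$ for almost all $(x_2,x_3)$. The two terms are singular at different points, so each belongs to $L^2(\mu)$. Fixing typical $x_3$ and $x_4$ and using Fubini's theorem again proves the claim.

For $0<\rho<1$, let $H_\rho=\log2-\log(1-\rho t)$. Then $0\leqslant H_\rho\leqslant H+\log2$, so $H_\rho\to H$ in both $L^2(\mu\otimes\mu)$ and $L^2(\sigma\otimes\sigma)$ as $\rho\uparrow1$. Both $H_\rho$ and $H_\rho^2$ are power series in $\rho t$ with nonnegative coefficients, and each $t^k$ is positive semidefinite. Their eigenvalues are therefore nonnegative and increase with $\rho$. In particular,
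$$G^{(\rho)}:=H_\rho-\widehat{(H_\rho)}_0=\sum_ip_ie_i(x)e_i(y),$$
where the series converges uniformly and $0\leqslant p_i=p_i(\rho)\uparrow1$.

With respect to $\mu\otimes\mu$, the integrals of $G^{(\rho)}$, of its square, and of the square of its doubly centered version are, respectively,
$$\sum_ip_iu_i^2,\qquad\sum_{i,j}p_ip_jM_{ij}^2,\qquad\sum_{i,j}p_ip_jC_{ij}^2.$$
Letting $\rho\uparrow1$ and using (2.1) gives the first two identities in (A.5), as well as $\|M\|^2=\iint G^2d\mu\,d\mu$. Here $\mathcal E_1=0$ because $\mu$ has mean zero. The centered kernel of $G^{(\rho)}$ has the same nonzero eigenvalues as the matrix $(\sqrt{p_ip_j}\,C_{ij})$. Both converge in Hilbert-Schmidt norm, which proves the assertion about eigenvalues.

For a continuous positive semidefinite kernel $K(t)$,
$$
\iint K\,d\mu\,d\mu=\widehat K_0+\sum_{l\geqslant2}\widehat K_l\,\mathcal E_l/g_l.\tag{A.8}
$$
Passing to the limit from $H_\rho$ and $H_\rho^2$ extends (A.8) to $H$ and $H^2$, and hence to $G^2$. This completes (A.5).

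Next, $\|\Pi_jM\Pi_k\|^2=\iint G_jG_k\,d\mu\,d\mu$, and $G_jG_k$ is positive semidefinite by the Schur product theorem. Applying (A.8) and summing over $k$ gives (A.6). Finally, $\Pi_1C=\Pi_1M$, since $\Pi_1u=0$. The coefficients in (A.7) follow from (A.3) with $K=G$ and $K=G_1$, using $g_{l+1}/g_l=l/(l+d)$. $\square$

*Proof of Theorem 3.2.* We have $\mathcal L(V)=\mathcal L(\mu)$, and we may assume that it is finite. Write
$$\mathcal E=\mathcal E(\mu),\qquad\delta=\mathcal L(\mu)-\gamma_d,\qquad b=\|(I-\Pi_1)C(I-\Pi_1)\|.$$
We bound $\delta$ from below in two ways.

First, $\|C\|^2=2\|\Pi_1C\|^2-\|\Pi_1C\Pi_1\|^2+b^2$. Substitute (A.7). For $l\geqslant3$, the coefficient of $\mathcal E_l$ is $2\kappa_l\geqslant2+2/d$. The coefficient of $\mathcal E_2$ is
$$\frac{2(d+1)^2(d+4)}{d(d+2)(d+3)}=2+\frac1d+\frac{d^2+d+2}{d(d+2)(d+3)}.$$
Consequently,
$$
\delta\geqslant2\mathcal E+(\mathcal E/d+b^2-R).\tag{A.9}
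$$

Second, $M=C+uu^{\mathrm T}$ and (A.5) give the exact expansion
$$
\delta=\sum_{l\geqslant2}q_l\mathcal E_l-2u^{\mathrm T}Cu-\mathcal E^2.\tag{A.10}
$$
Since $\Pi_1u=0$, we have $u^{\mathrm T}Cu\leqslant b\mathcal E$. Thus
$$
\delta\geqslant\mathcal E\,(q_2-2b-\mathcal E).\tag{A.11}
$$

If $\mathcal E/d+b^2\geqslant R$, then (A.9) proves (3.1). Otherwise, by (A.4),
$$
2b+\mathcal E<2b-db^2+dR\leqslant\frac1d+dR<\frac3d\leqslant\frac2d+\frac2{d+1}=q_2-2,
$$
and (A.11) proves (3.1).

Equality in (1.1) forces $\mathcal E=0$. Then all nonconstant harmonics integrate to zero, so $\mu=\sigma$ and $Y$ has the law of $T_d$. Conversely, $\mathcal L(\sigma)=\gamma_d$ by (A.5).

For the last assertion, take $d\mu=(1+\epsilon Y_{21})\,d\sigma$. As $\epsilon\to0$, (A.10) gives $\delta/\mathcal E\to q_2-2g_2=2+4/(d+1)$, which tends to 2 as $d\to\infty$. $\square$

*Proof of Proposition 3.1.* Put $v=a\log\lambda$. By Taylor's formula, (A.1) differs from $F(v)+aF'(v)\xi/2$ by at most $a^2\xi^2/8$. By (2.1), $\|\tilde\xi\|_2^2=\mathcal L(V)$. Since double centering is a contraction,
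$$
\Big|Svar_a(\lambda V)-\frac a2|F'(v)|\sqrt{\mathcal L(V)}\Big|\leqslant\frac{a^2}8(\mathrm E\xi^4)^{1/2}.\tag{A.12}
$$
Taking the supremum over $\lambda$ proves the first claim. At $\lambda=1$, the centered kernel multiplied by $-2\mathrm e/a$ converges to $\tilde\xi$ in $L^2$, and the limit is nonzero by Theorem 3.2. The same holds for $W$, so the second claim follows from the polarized form of (2.1). $\square$

*Proof of Theorem 2.2.* For $V=T_d$,
$$\xi=\log\frac{\|\varphi(V_1)-\varphi(V_2)\|^2}4+\log(1+\|V_1\|^2)+\log(1+\|V_2\|^2).$$
Up to sign, each term is the logarithm of a Beta$(d/2,d/2)$ variable, so $|\xi|$ has an exponential moment. Proposition 3.1 and Theorem 3.2 give the limit of $\mathcal S_a(T_d)/a$, and hence the upper bound for $m_d(a)/a$.

Now let $a_n\to0$ and $V^{(n)}\in\mathcal P_d$, and suppose that $2\mathrm e\,\mathcal S_{a_n}(V^{(n)})/a_n\to B<\infty$. Let $Y^{(n)}=(V^{(n)}-x_n)/r_n$ satisfy (2.2) with $a=a_n$. Let $\mu$ be any weak limit point of the laws of $\varphi(Y^{(n)})$, and pass to the corresponding subsequence. We show that
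$$
B^2\geqslant\gamma_d+2\mathcal E(\mu).\tag{A.13}
$$
This proves the lower bound. It also proves the convergence statement, since $B^2=\gamma_d$ forces $\mu=\sigma$.

By (A.2), $w_a(y)(1,y)\to w_0(y)(1,y)=\varphi(y)+(1,0)$ uniformly as $a\to0$. Hence $\mu$ has mean zero, and in particular it is not a point mass. By Skorokhod's theorem, we may take four independent copies $Y_i^{(n)}$ that converge almost surely in $\mathbb R^d\cup\{\infty\}\cong S^d$ to independent points $Y_i$ with law $\mu$. Put $d_{ij}=\|Y_i^{(n)}-Y_j^{(n)}\|$, $k_n(z)=\exp(-z^{a_n})$ and
$$D_n=\frac{2\mathrm e}{a_n}\{k_n(d_{12})+k_n(d_{34})-k_n(d_{13})-k_n(d_{24})\}.$$
By (2.1), $\limsup\mathrm ED_n^2\leqslant4B^2$. Also, $(2\mathrm e/a_n)\{k_n(z)-1/\mathrm e\}\to-2\log z$ locally uniformly on $(0,\infty)$.

Suppose that $\mu$ has an atom at $p$. If $p$ is finite, consider the event $\{Y_1=Y_2=p,\ Y_3\neq p,\ Y_4\neq p\}$. If $p=\infty$, consider $\{Y_1\neq\infty,\ Y_2\neq\infty,\ Y_3=Y_4=\infty\}$. The event has positive probability. At almost every point of it, for every $K>1$, there is $c>0$ such that eventually
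$$d_{12}\leqslant c,\qquad\min(d_{13},d_{24})\geqslant Kc.$$
The triangle inequality then gives $d_{34}\leqslant3\max(d_{13},d_{24})$. Since $k_n$ is decreasing and is $(a_n/\mathrm e)$-Lipschitz in $\log z$,
$$D_n\geqslant\frac{2\mathrm e}{a_n}\{k_n(c)-k_n(Kc)\}-2\log3\to2\log(K/3).$$
As $K$ is arbitrary, $D_n\to\infty$ on this event, which contradicts Fatou's lemma.

Thus $\mu$ is atomless, and the $Y_i$ are almost surely finite and distinct. It follows that $D_n\to-2\log\chi(Y)$ almost surely. Fatou's lemma gives $\mathcal L(\mu)\leqslant B^2$, and Theorem 3.2 gives (A.13). $\square$

*Proof of Corollary 3.3.* Let $D_\lambda$ be the four-point difference in (2.1) for the stable kernel of $\lambda V$. Frullani's integral gives $\int_0^\infty D_\lambda\,d\lambda/\lambda=-\log\chi(V)$. Since $\|D_\lambda\|_2=2Svar_a(\lambda V)$, Minkowski's inequality and (1.1) prove the bound.

For sharpness, take $V=T_d$ and substitute $v=a\log\lambda$. The new integrand $a^{-1}Svar_a(\mathrm e^{v/a}V)$ converges to $|F'(v)|\sqrt{\gamma_d}/2$ by (A.12). It is at most $\frac12\mathrm e^{-|v|}\|\xi\mathrm e^{a|\xi|/2}\|_2$, and this norm is bounded for small $a$. Dominated convergence and $\int|F'|=1$ finish the proof. $\square$

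*Proof of Theorem 3.4.* A Möbius transformation changes $\log\|x-y\|^{-2}$ by a bounded term of the form $\beta(x)+\beta(y)$, which double centering removes. By Lemma A.1, we may therefore assume that $\mu$ has mean zero. Since $\mu\neq\sigma$, we have $\mathcal E=\mathcal E(\mu)>0$.

Put $A_\mu(N)=\sum_{j\leqslant N}\tau_j(\mu)^2$ and $n_L=N_1+\cdots+N_L$, with $n_0=0$. The sequence $A_\mu$ is concave, and $A_\sigma$ is linear between consecutive $n_L$. It suffices to prove $A_\mu(n_L)>A_\sigma(n_L)$ for $L\geqslant1$. Ky Fan's principle gives $A_\mu(N)\geqslant\|QC\|^2$ for every orthogonal projection $Q$ of rank at most $N$. The case $L=1$ follows from (A.7).

Let $L\geqslant2$ and $\Pi=\Pi_1+\cdots+\Pi_L$. We claim that
$$
\|\Pi M\|^2\geqslant A_\sigma(n_L)+\kappa\mathcal E,\qquad\kappa=\begin{cases}(d+1)/d,&d\geqslant2,\\8/3,&d=1.\end{cases}\tag{A.14}
$$
For $d\geqslant2$, this follows from (A.6) and $\kappa_l\geqslant(d+1)/d$. For $d=1$, we have $\kappa_2=8/3$. For $l\geqslant3$, we have $\kappa_l\geqslant2$, and the term $j=2$ in (A.6) adds at least 1. Indeed, on the circle $G_2=\cos2\theta$ and $g_l=1/l$, so $\widehat{(G_2G)}_l=(g_{l-2}+g_{l+2})/2\geqslant g_l$. This proves (A.14).

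Now put $b=\|Cu\|/\|u\|$. Expanding $\Pi M=\Pi C+(\Pi u)u^{\mathrm T}$ and using (A.14), we get
$$
A_\mu(n_L)\geqslant\|\Pi C\|^2=\|\Pi M\|^2-2u^{\mathrm T}\Pi Cu-\mathcal E\|\Pi u\|^2\geqslant A_\sigma(n_L)+\mathcal E(\kappa-2b-\mathcal E).\tag{A.15}
$$
Suppose that $A_\mu(n_L)\leqslant A_\sigma(n_L)$, so that $A_\mu(n_L)<\gamma_d$. Apply Ky Fan's principle to $Q=\Pi_1+uu^{\mathrm T}/\mathcal E$, which has rank $d+2\leqslant n_L$. By (A.7),
$$\frac{d+1}d\,\mathcal E+b^2<R.$$
By (A.4), $b<\sqrt R<(d+1)/d$, and therefore
$$\mathcal E<\frac d{d+1}(\sqrt R+b)(\sqrt R-b)<2(\sqrt R-b).$$
Thus $2b+\mathcal E<2\sqrt R$. For $d\geqslant2$, (A.4) gives $2\sqrt R<3/d\leqslant\kappa$. For $d=1$, we have $2\sqrt R=2\sqrt{\pi^2/3-2}<8/3$. In both cases (A.15) contradicts the supposition.

It remains to treat the power sums. The case $s=2$ is Theorem 3.2. For $\theta>0$,
$$\sum_j(\tau_j(\mu)^2-\theta)_+=\max_{N\geqslant0}\{A_\mu(N)-N\theta\}.$$
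This is at least the corresponding value for $\sigma$, and strictly larger when $\theta<g_1^2$. For $s>2$, integrate against $\theta^{s/2-2}d\theta$ over $(0,\infty)$. $\square$

*Proof of Corollary 3.5.* The volume condition makes $d\mu=\mathrm e^{d\phi}d\sigma$ a probability measure. The eigenvalues of $P$ are $\Gamma(d)/g_l$. Hence, if $\int f\,d\mu=0$, the function $v=\int G(\cdot,y)f(y)\,d\mu(y)$ satisfies $P_gv=\Gamma(d)f$. The doubly centered kernel therefore represents $\Gamma(d)P_g^{-1}$ on the functions of mean zero in $L^2(\mu)$, and $\Lambda_j(g)=\Gamma(d)/\tau_j(\mu)$. Finally, $\mu$ is a Möbius image of $\sigma$ exactly when $g$ is a Möbius pullback of $g_0$. The result follows from Theorem 3.4. $\square$
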